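# Approximating Minimal Actuator Selection without the Full Spark Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the fewest columns of a given input matrix that keep a linear system controllable is a set cover problem when all eigenspaces are one-dimensional. Ballotta and Joseph showed that larger eigenspaces lead to set multicover, provided that a full spark assumption holds. The guarantees inherited from multicover are weaker. We ask whether repeated eigenvalues force this loss, and whether the assumption is needed. We give a deterministic polynomial-time algorithm for the fault-free problem on every controllable system with rational matrices. Suppose that each actuator affects at most $k$ distinct eigenvalues. The algorithm is optimal for $k\le2$ and has ratio $4/3$ for $k=3$. For any fixed $\varepsilon>0$, its ratio is $3/2+\varepsilon$ for $k=4$ and at most $H(k)-0.659+O(1/k)+\varepsilon$ in general, where $H(k)$ is the $k$th harmonic number. These ratios are at least as good as those of Duh–Fürer and Fürer–Yu for set cover. They also hold for unweighted $k$-set multicover with each set used at most once, improving the ratio $H(k)-1/6$. Hence they hold for robust selection under the full spark assumption.

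## I. Introduction

Large systems are often assembled from identical units, and identical units produce repeated eigenvalues. A repeated eigenvalue may need several actuators, and whether a group of actuators suffices depends on their directions as well as their number. We study how well the smallest controlling set of actuators can be approximated in this situation.

*Related work.* Olshevsky [2] proved that minimal controllability is NP-hard, and Pequito *et al.* [3] related it to covering problems when the spectrum is simple. Ballotta and Joseph [1] consider a prescribed input matrix and an arbitrary spectrum. They obtain a set multicover problem when the actuators affecting each eigenvalue form a full spark frame. Their Table I lists the ratio $H(k)-1/2$ for one-dimensional eigenspaces and $H(k)-1/6$ for larger ones. It has no entry for systems that violate the assumption.

The general problem asks for a minimum spanning set of a polymatroid [4], so greedy selection has ratio $H(k)$ [5]. Solving the last stage exactly saves $1/6$. This device was introduced for set cover in [6] and applied to multicover in [7]. It extends to linear polymatroids through Lovász's matroid parity algorithm [8]. We know of no better published ratio in terms of $k$ for multicover or for general systems.

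More is known for set cover. Duh and Fürer [9] reached $H(k)-1/2$ by local search that avoids sets covering a single element. Local search for set packing [10] then gave $H(k)-0.590$ [11] and $H(k)-0.640$ [12] for large $k$. These analyses study how the chosen sets intersect the optimal ones. They do not apply directly to subspaces, which can be linearly dependent while meeting pairwise only in zero.

*Contribution.* We ask whether repeated eigenvalues force weaker guarantees than those of [9], [12], and whether full spark is needed to attain them. For fault-free selection in controllable rational systems, both answers are negative; see Table I. Our algorithm needs no bound on the geometric multiplicities and computes no eigenvalue. It also improves the ratio for set multicover, for example from $5/3$ to $4/3$ when $k=3$.

**TABLE I.** Approximation ratios, omitting $\varepsilon$ and $O(1/k)$ terms.

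| Instances | $k=3$ | $4$ | $5$ | $6$ | $7$ | large $k$ |
|---|---|---|---|---|---|---|
| All systems, greedy [5] | 1.833 | 2.083 | 2.283 | 2.450 | 2.593 | $H(k)$ |
| Set multicover [7] | 1.667 | 1.917 | 2.117 | 2.283 | 2.426 | $H(k)-0.167$ |
| Set cover [9], [12] | 1.333 | 1.521 | 1.733 | 1.867 | 2.019 | $H(k)-0.640$ |
| **All systems, this paper** | **1.333** | **1.500** | **1.714** | **1.857** | **2.000** | $H(k)-0.659$ |

The outline of the algorithm comes from [9], [12]. The main new tool is an exchange inequality (Lemma 8) that replaces their arguments about intersecting sets. The induction in Lemma 7(a) follows the pattern of Lee, Sviridenko and Vondrák [13]. The neighborhood search in Lemma 6 follows work on general factors [14], [15], and its feasibility test is closely related to a theorem of Szabó [16].

*Paper organization.* Section II formulates the problem and states the main result. Section III treats multicover and faulty actuators. Section IV presents the algorithm, Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

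## II. Minimal Actuator Selection

Let $A\in\mathbb Q^{n\times n}$ and $B=[b_1\ \cdots\ b_m]\in\mathbb Q^{n\times m}$ form a controllable pair, in discrete or continuous time. Write $B_S$ for the columns indexed by $S\subseteq[m]$. The problem is

$$\min\{|S| : (A,B_S)\text{ is controllable}\}.\tag{1}$$

Let $\lambda_1,\dots,\lambda_p\in\mathbb C$ be the distinct eigenvalues of $A$, with geometric multiplicities $g_i$. Let the rows of $V_i\in\mathbb C^{g_i\times n}$ be a basis of the left eigenspace of $\lambda_i$. By the Popov–Belevitch–Hautus (PBH) test, $S$ is feasible if and only if $\operatorname{rk}(V_iB_S)=g_i$ for all $i$.

Actuator $j$ *affects* $\lambda_i$ if $V_ib_j\ne0$. We suppose that each actuator affects at most $k$ distinct eigenvalues. One may always take $k=p$. The first result restates the PBH test in rational arithmetic.

**Theorem 1.** *Let $N=\sum_ig_i$. One can compute in polynomial time bases of subspaces $U_1,\dots,U_m\subseteq\mathbb Q^N$ such that $\dim U_j$ is the number of eigenvalues affected by actuator $j$, and (1) has the same feasible sets as*

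$$\min\Big\{|S| : \sum_{j\in S}U_j=\mathbb Q^N\Big\}.\tag{2}$$

*Proof.* See Appendix I. ∎

Denote the optimal value by $\mathrm{OPT}$. Define

$$\rho_1=\rho_2=1,\quad \rho_3=\tfrac43,\quad \rho_4=\tfrac32,\quad \rho_5=\tfrac{12}7,\quad \rho_6=\tfrac{13}7,\quad \rho_7=2,$$

and, for $k\ge8$,

$$\rho_k=\rho_{k-2}+\frac2k\quad(k\text{ odd}),\qquad \rho_k=\rho_{k-1}+\frac{k-2}{k(k-1)}\quad(k\text{ even}).$$

Then $\rho_k=H(k)-c+O(1/k)$, where $c=\frac{142}{105}-\ln2=0.6592\ldots$

**Theorem 2.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm with the following guarantee. Given bases of subspaces $U_1,\dots,U_m$ of dimension at most $k$ that together span $\mathbb Q^N$, it returns a feasible set for (2) of size at most $(\rho_k+\varepsilon)\mathrm{OPT}$. For $k\le3$, the size is at most $\rho_k\mathrm{OPT}$. The degree of the polynomial does not depend on $k$.*

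*Proof.* See Section IV and Appendix V. ∎

**Corollary 3.** *The guarantees of Theorem 2 hold for problem (1) on every controllable rational system in which each actuator affects at most $k$ distinct eigenvalues.*

*Proof.* Combine Theorems 1 and 2. ∎

In words, the guarantee depends only on how many eigenvalues one actuator affects. The dimensions of the eigenspaces and the dependencies among actuators play no role. The exact case $k\le2$ can also be derived directly from Theorem 1 and [8].

Set cover is the special case in which $A$ is diagonal with distinct entries and $B$ is an incidence matrix. Therefore (1) is NP-hard for $k=3$, and no ratio below $\ln k-O(\ln\ln k)$ is possible unless $\mathrm P=\mathrm{NP}$ [17]. In this special case, Slavík's bound $\ln p-\ln\ln p+O(1)$ [18] is smaller than $\rho_k$ when $k$ is close to a large $p$.

## III. Robust Minimal Actuator Selection

In $k$-set multicover, we are given $m$ sets of size at most $k$ and a demand $c_i\ge1$ for each element $i$. We seek the fewest sets, each used at most once, that cover every $i$ at least $c_i$ times. In robust selection, the system must remain controllable after any $f$ selected actuators fail.

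**Corollary 4.** *The guarantees of Theorem 2 hold for:*

*(a) every feasible instance of $k$-set multicover;*

*(b) robust selection with any number $f$ of faults, provided that the sets $\mathcal T_i=\{j:V_ib_j\ne0\}$ are given, $|\mathcal T_i|\ge g_i+f$, and any $g_i$ columns of $V_iB_{\mathcal T_i}$ are independent.*

*Proof.* (a) Give element $i$ its own block $\mathbb Q^{c_i}$, noting that $c_i\le m$. For every element $i$ of set $j$, place the vector $(1,j,\dots,j^{c_i-1})$ in block $i$, and let $U_j$ be the span of these vectors. Any $c_i$ of the vectors in block $i$ are independent, so (2) is the multicover problem.

(b) As observed in [1], under these assumptions $S$ tolerates $f$ faults exactly when $|S\cap\mathcal T_i|\ge g_i+f$ for all $i$. Apply (a). ∎

The independence condition in (b) is the full spark assumption. We make no claim about robust selection without it.

## IV. Algorithm for Actuator Selection

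*Loads.* Fix a basis $E_j$ of each $U_j$, and treat these sets as disjoint. Every basis $Z\subseteq\bigcup_jE_j$ of $\mathbb Q^N$ has a *load vector* $z$, defined by $z_j=|Z\cap E_j|$. Problem (2) asks for a load vector of smallest support. Let $n_c(z)$ be the number of entries of $z$ equal to $c$.

**Definition 1.** Let $\sigma$ be the minimum of $n_1(z)$ over all load vectors. A load vector $z$ is *lean* if $n_1(z)=\sigma$. A vector $y\in\{0,3,4,\dots\}^m$ is *safe* if $y\le z$ for some lean $z$. Every such $z$ is a *completion* of $y$.

The algorithm commits only to safe vectors. The next two lemmas extend set cover results of [9], [12] to subspaces.

**Lemma 5.** *Every safe $y$ has a completion with at most $\mathrm{OPT}$ nonzero entries outside $\operatorname{supp}y$.*

*Proof.* See Appendix II. ∎

**Lemma 6.** *Safety can be tested in polynomial time. Given a safe $y$, one can compute in polynomial time a completion $z$ with $n_1(z)+n_2(z)\le\mathrm{OPT}$.*

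*Proof.* See Appendix III. ∎

*Large loads.* Fix a safe $y$ and an integer $r\ge3$. With $a^+=\max\{a,0\}$, put

$$W_r(v)=\sum_{j\notin\operatorname{supp}y}(v_j-r)^+.$$

**Definition 2.** An *$r$-extension* of $y$ is a nonnegative integer vector $x$ that vanishes on $\operatorname{supp}y$, has all its nonzero entries larger than $r$, and makes $y+x$ safe. An *$s$-swap* replaces $x$ by an $r$-extension $x'$ such that $W_r(x')>W_r(x)$ and $x'_j<x_j$ for at most $s$ indices. If no $s$-swap exists, $x$ is *$s$-optimal*.

Call a safe $y$ *$t$-closed* if every completion agrees with $y$ on $\operatorname{supp}y$ and is at most $t$ elsewhere.

**Lemma 7.** *Let $z^*$ be any completion of a safe vector $y$.*

*(a) For every $\varepsilon>0$ there is an integer $s(\varepsilon)\ge1$, depending only on $\varepsilon$, with the following property. If $t\ge4$, $y$ is $t$-closed, and $x$ is an $s(\varepsilon)$-optimal $(t-1)$-extension, then $2W_{t-1}(z^*)\le(1+\varepsilon)\|x\|_1$.*

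*(b) If $y$ is $5$-closed and $x$ is a $1$-optimal $3$-extension, then $W_3(z^*)\le4n_5(x)+3n_4(x)$.*

*Proof.* See Appendix IV. ∎

Part (a) recovers the packing ratio $2/t$ of [10], [13] despite the safety restriction. For $t=4$, the smaller ratio $7/16$ is reported as tight in [12]. That limit disappears when the swaps are large enough. In the chain of units described in [12, Section 3.2], an improving swap involves three consecutive units.

> **Algorithm 1: Actuator selection**
>
> **Input:** bases $E_1,\dots,E_m$ and accuracy $\varepsilon$.
>
> 1. Set $K=\max\{k,5\}$ and $y^{(K)}=0$.
> 2. For $t=K,K-1,\dots,4$: start from $x=0$ and apply $s(\varepsilon)$-swaps until $x$ is an $s(\varepsilon)$-optimal $(t-1)$-extension of $y^{(t)}$. Set $y^{(t-1)}=y^{(t)}+x$.
> 3. Start from $x=y^{(3)}-y^{(5)}$ and apply $1$-swaps until $x$ is a $1$-optimal $3$-extension of $y^{(5)}$.
> 4. Compute a completion $z$ of $y^{(5)}+x$ by Lemma 6.
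>
> **Output:** $S=\operatorname{supp}z$.

Step 2 assigns large loads in decreasing order. Step 3 reconsiders loads 4 and 5 together, since one actuator of load 5 may block three actuators of load 4. Step 4 assigns the remaining loads by matroid parity.

## V. Academic Example

Let $A=\operatorname{diag}(I_2,2I_2,3I_2)$, and let $e_1,e_2$ be the unit vectors of $\mathbb Q^2$. Take

$$B=\begin{bmatrix}e_1&e_2&e_1&e_2&0\\ e_1&e_2&e_1&e_2&0\\ e_1&e_2&e_2&0&e_1\end{bmatrix}.$$

Here $k=3$, and the full spark assumption fails for every eigenvalue. Greedy selection may take actuator 3 first. Then even an optimal continuation needs two more actuators, such as 4 and 5.

The corresponding load vector $(0,0,3,2,1)$ is not lean. The search of Lemma 6 can move from it to the lean vector $(2,0,2,2,0)$, and then to $(3,3,0,0,0)$. The result is the optimal selection $\{1,2\}$.

## VI. Conclusion

The set cover guarantees of [9], [12] can be matched, and for $k\ge4$ improved, for fault-free actuator selection in every controllable rational system. The same ratios hold for set multicover and for robust selection under full spark.

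We do not claim that these ratios are optimal. Stronger packing algorithms exist for sets [19], and adapting them to safe vectors is a natural next step. The running time also deserves attention, since its degree grows quickly as $\varepsilon$ decreases.

## Appendix I: Proof of Theorem 1

Let $\chi$ be the characteristic polynomial of $A$. The polynomial $q=\chi/\gcd(\chi,\chi')$ is rational and has the simple roots $\lambda_1,\dots,\lambda_p$. Let the rows of $L$ be a rational basis of the left kernel of $q(A)$, and set

$$U_j=\operatorname{span}\{Lb_j,\ LAb_j,\ \dots,\ LA^{p-1}b_j\}.$$

These objects are computable in polynomial time.

Over $\mathbb C$, the left kernel of $q(A)$ is the direct sum of the left eigenspaces. Thus $L$ has $N$ rows, and when computing ranks we may replace it by the matrix that stacks $V_1,\dots,V_p$. For any polynomial $\pi$, block $i$ of $L\pi(A)b_j$ is then $\pi(\lambda_i)V_ib_j$.

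By Lagrange interpolation, the complex span of the generators of $U_j$ is spanned by the $p$ vectors that have $V_ib_j$ in block $i$ and zeros elsewhere. Hence

$$\dim\sum_{j\in S}U_j=\sum_{i=1}^p\operatorname{rk}(V_iB_S).$$

Taking $S=\{j\}$ gives $\dim U_j$, and the PBH test gives the equivalence. ∎

## Appendix II: Proof of Lemma 5

A vector lies *between* $z$ and $z'$ if each of its coordinates does. If $z,z'\ge y$, every vector between them is at least $y$. All distances are $\ell_1$ distances.

*Exchange steps.* Let $z,z'$ be load vectors with $z_j\ne z'_j$. One can move coordinate $j$ and one partner coordinate of $z$ by a unit each toward $z'$, in opposite directions, and obtain a load vector. We call this a *step at $j$ toward $z'$*.

This property is standard, and we recall the proof. Fix bases $Z,Z'$ with these loads, and suppose $z_j>z'_j$. Replace a vector of $(Z\setminus Z')\cap E_j$ by a vector of $Z'\setminus Z$ so as to obtain a basis. Say the new vector lies in $E_l$. If $z_l<z'_l$, then $l$ is the partner. Otherwise the new basis has more than $z'_l$ vectors in $E_l$, and we repeat the replacement there. The intersection with $Z'$ grows each time, so the process stops. If $z_j<z'_j$, argue in the same way, inserting a vector of $(Z'\setminus Z)\cap E_j$ and deleting one of $Z\setminus Z'$.

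We use the following observation repeatedly.

**(∗)** *A step at a coordinate equal to 1 increases neither $n_1$ nor the size of the support.*

Indeed, the step removes one entry equal to 1 and creates at most one. If the coordinate falls to 0, it leaves the support and only its partner can enter. If it rises to 2, its partner falls and nothing enters.

*Proof of the lemma.* Let $z'$ be a completion of $y$. From a basis with loads $z'$, keep $y_j$ vectors of each $E_j$. Extend them to a basis using the vectors of an optimal selection. This gives a load vector $z\ge y$ with at most $\mathrm{OPT}$ nonzero entries outside $\operatorname{supp}y$.

While $z_j=1\ne z'_j$ for some $j$, take a step at $j$ toward $z'$. The inequality $z\ge y$ persists, and by (∗) the support does not grow in size. At the end, every 1 of $z$ is a 1 of $z'$, so $z$ is lean. ∎

## Appendix III: Proof of Lemma 6

Define $h(0)=0$ and $h(c)=c-2$ for $c\ge1$, and apply $h$ to vectors coordinatewise. Consecutive values of $h$ differ by one, and every load vector satisfies

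$$\sum_jh(z_j)=N-2|\operatorname{supp}z|.\tag{3}$$

A load vector $w$ is a *neighbor* of $z$ if $\|h(w)-h(z)\|_1\le2$. Fix $y\in\{0,3,4,\dots\}^m$. The vector $h(w)$ determines $n_1(w)$, the size of $\operatorname{supp}w$, and whether $w\ge y$.

*Searching the neighbors.* We use Lovász's theorem [8], [20, Ch. 43]: given pairs of rational vectors, one can find in polynomial time a union of pairs that is a basis of the ambient space, or decide that none exists.

There are $O(m^2)$ candidates for $h(w)$. Each candidate prescribes a value $w_j=c_j$ for some indices and requires $w_j\in\{0,2\}$ for the others. For the latter indices, put $c_j=2$.

For each $j$, add a direct summand $\mathbb Q^{c_j}$ to the space. Pair each $e\in E_j$ with its own Vandermonde vector in this summand, so that any $c_j$ of these vectors are independent. If $w_j\in\{0,2\}$ is required, add one extra pair that is a basis of the summand. A union of pairs forming a basis exists exactly when a load vector meets the requirements. So the neighbors can be searched in polynomial time.

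*A repair procedure.* Let $z,z'$ be load vectors such that every 1 of $z'$ is a 1 of $z$. Start from a load vector $w$ between them with $h(w)=h(z)$, and take one step toward $z'$. Then, while $w_l=1\ne z_l$ for some $l$, take a step at $l$ toward $z'$. This is possible because $z'_l\ne1$, and the process terminates because $w$ approaches $z'$.

The first step gives $\|h(w)-h(z)\|_1\le2$. Each later step moves $h(w_l)$ from $-1$ to $0$, which is toward $h(z_l)$, while the partner adds at most one to the distance. The result is therefore a neighbor of $z$ that lies between $z$ and $z'$, and each of its 1s is a 1 of $z$.

*Testing safety.* Let $z\ge y$ be a load vector, and suppose that some load vector $z'\ge y$ has fewer 1s. Choose such a $z'$ closest to $z$. By (∗), every 1 of $z'$ is a 1 of $z$. Run the repair procedure from $z$, taking the first step at an index with $z_j=1\ne z'_j$. It returns a neighbor $w\ge y$ with fewer 1s than $z$.

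Thus repeated neighbor searches minimize $n_1$ over the load vectors $z\ge y$. A starting vector, if one exists, is found by matroid intersection [20, Ch. 41]: select an independent set with $y_j$ vectors from each $E_j$, and extend it to a basis. Taking $y=0$ gives $\sigma$. A vector $y$ is safe exactly when its minimum exists and equals $\sigma$.

*Reducing the support.* Let $z$ be a completion of $y$ with $n_1(z)+n_2(z)>\mathrm{OPT}$. We show that some neighbor of $z$ is a completion of $y$ with smaller support.

Obtain $y'$ from $z$ by replacing its 1s and 2s with zeros. Then $y'$ is safe and $y'\ge y$. By Lemma 5, $y'$ has a completion with smaller support than $z$. Choose such a completion $z'$ closest to $z$. By (∗) and leanness, $z$ and $z'$ have the same 1s.

Among the load vectors between $z$ and $z'$ whose image under $h$ is $h(z)$, choose $w^0$ closest to $z'$. By (3), $w^0\ne z'$. Run the repair procedure from $w^0$. It returns a lean neighbor $w\ge y'$ of $z$, and $h(w)\ne h(z)$ by the choice of $w^0$.

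Now $w_j\ge z_j$ wherever $z_j\ge3$, and $w$ has the same 1s as $z$. Hence $h(w)\ge h(z)$. By (3), $w$ has smaller support. After at most $m$ improvements no such neighbor exists, and then $n_1(z)+n_2(z)\le\mathrm{OPT}$. ∎

## Appendix IV: Proof of Lemma 7

Define the load lost above level 2 when passing from $z$ to $w$ as

$$\ell(z,w)=\sum_j\big(z_j-\max\{w_j,2\}\big)^+.$$

Every coordinate that starts at 3 or more and decreases contributes at least one to this sum.

**Lemma 8.** *Let $z,z'$ be lean, and let $u\le z'$ be a nonnegative integer vector with no entry equal to 1. There is a lean $w\ge u$ between $z$ and $z'$ such that*

$$\ell(z,w)\le\sum_j(u_j-z_j)^+.$$

We say that $w$ is obtained by *raising $z$ to $u$ toward $z'$*.

*Proof.* Let $J=\{j:u_j>z_j\}$. Define $\Phi(w)=\sum_j\phi_j(w_j)$, where

$$\phi_j(c)=\begin{cases}(u_j-c)^+,&j\in J,\\ (z_j-\max\{c,2\})^++\mathbf 1[c=1],&j\notin J.\end{cases}$$

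Each $\phi_j$ changes by at most one between consecutive integers. Among the load vectors between $z$ and $z'$ with $\Phi(w)\le\Phi(z)$, choose $w$ closest to $z'$.

Suppose that $w_j<u_j$ for some $j\in J$, or that $w_j=1\ne z'_j$ for some $j\notin J$. A step at $j$ toward $z'$ lowers $\phi_j$ by one and raises the partner's term by at most one. This contradicts the choice of $w$.

Therefore $w_j\ge u_j\ge2$ on $J$, and every 1 of $w$ is a 1 of $z'$. So $w$ is lean. Outside $J$, we have $w_j\ge\min\{z_j,z'_j\}\ge u_j$. Finally,

$$\ell(z,w)+\sigma=\Phi(w)\le\Phi(z)\le\sum_j(u_j-z_j)^++\sigma.\qquad∎$$

From now on, fix a safe $y$, an integer $r\ge3$, and an $r$-extension $x$. Write $W=W_r$, $I=[m]\setminus\operatorname{supp}y$, and $P=\operatorname{supp}x$.

**Lemma 9.** *Let $x$ be $s$-optimal. If $w$ is a completion of $y$ and $w_j<r$ for at most $s$ indices $j\in P$, then $W(w)\le W(x)$.*

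*Proof.* Put $u_j=x_j$ for those $j\in P$ with $w_j\ge r$, and $u_j=0$ otherwise. Raise $w$ to $u$ toward a completion of $y+x$, obtaining a completion $w'$ of $y$.

The coordinates with $w_j<u_j$ add at least $\sum_j(u_j-w_j)^+$ to $W$. The decreasing coordinates subtract at most $\ell(w,w')$. By Lemma 8, $W(w')\ge W(w)$.

The entries of $w'$ on $I$ that exceed $r$ form an $r$-extension of value $W(w')$. This extension is smaller than $x$ in at most $s$ coordinates. Hence $W(w')\le W(x)$. ∎

**Lemma 10.** *Let $x$ be $1$-optimal, let $z^*$ be a completion of $y$, and let $Q=\{j\in I:z^*_j>r\}$. There are a set $T\subseteq Q$ and a completion $w$ of $y$ such that*

$$W(z^*)+|Q\setminus T|\le\|x\|_1,\tag{4}$$

$$w\ge z^*\text{ on }T,\qquad w\ge r\text{ on }P,\qquad W(w)=W(x).\tag{5}$$

*Proof.* Raise $z^*$ to $x$ toward a completion of $y+x$, obtaining $z$. Lemma 9 gives $W(z)\le W(x)$. Hence $z=x$ on $P$ and $z\le r$ on $I\setminus P$. Set $T=\{j\in Q:z_j\ge r\}$, which contains $P\cap Q$. Lemma 8 gives

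$$\sum_{j\in P}(z^*_j-x_j)^++\sum_{j\in Q\setminus P}\big(z^*_j-\max\{z_j,2\}\big)\le\sum_{j\in P}(x_j-z^*_j)^+.$$

Rearranging,

$$\sum_{j\in P}z^*_j+\sum_{j\in Q\setminus P}\big(z^*_j-\max\{z_j,2\}\big)\le\|x\|_1.$$

Each $j\in Q$ contributes at least $z^*_j-r$ to the left side. Each $j\in Q\setminus T$ contributes at least one more, because $r\ge3$. This proves (4).

For (5), start from $w=z$. We maintain $w\ge r$ on $P\cup T$ and $W(w)=W(x)$. If $w_j<z^*_j$ for some $j\in T$, apply Lemma 8 toward $z^*$ with $u_j=w_j+1$ and all other entries of $u$ zero. The result $w'$ satisfies $\ell(w,w')\le1$.

At most one coordinate in $P$ decreases, so Lemma 9 gives $W(w')\le W(w)$. Coordinate $j$ has added at least one to $W$. Hence some coordinate larger than $r$ has decreased. Since $\ell(w,w')\le1$, it has decreased by exactly one, and no other coordinate of value at least 3 has decreased. Both invariants therefore hold for $w'$. Each repetition moves closer to $z^*$, so we eventually reach (5). ∎

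*Proof of Lemma 7(a).* Here $r=t-1$, $x=t\mathbf 1_P$, and $W(z^*)=|Q|$. Define $s_0=1$ and $s_{i+1}=t(s_i+1)$. We prove by induction on $i$, for all $t$-closed $y$, that $s_i$-optimality implies

$$2|Q|\le(t+3^{-i})|P|.\tag{6}$$

Take $T$ and $w$ from Lemma 10. By (5), the set $F=\{j\in I:w_j=t\}$ contains $T$ and has $|P|$ elements. Inequality (4) reads

$$2|Q|-|T|\le t|P|.\tag{7}$$

Since $|T|\le|P|$, this proves (6) for $i=0$.

Now let $x$ be $s_{i+1}$-optimal. The vector $y'=y+t\mathbf 1_T$ is safe and $t$-closed, and both $w$ and $z^*$ complete it. We claim that its extension $t\mathbf 1_{F\setminus T}$ is $s_i$-optimal.

Otherwise, after discarding surplus indices, $y'$ has an extension $t\mathbf 1_X$ with $|X|=|F\setminus T|+1$ and $|X\setminus F|\le s_i+1$. Raise $w$ to $y'+t\mathbf 1_X$ toward a completion of that vector. The loss is at most $t(s_i+1)=s_{i+1}$. By (5), at most $s_{i+1}$ coordinates in $P$ fall below $r$. Yet the new vector has $W$-value at least $|T|+|X|=|P|+1$. This contradicts Lemma 9 and proves the claim.

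Put $\gamma=(t+3^{-i})/2$. The induction hypothesis, applied to $y'$, gives $|Q|-|T|\le\gamma(|P|-|T|)$. Eliminating $|T|$ with (7), we obtain

$$(2\gamma-1)|Q|\le\big(\gamma+(\gamma-1)t\big)|P|,\qquad\text{that is,}\qquad 2|Q|\le\Big(t+\frac{3^{-i}}{2\gamma-1}\Big)|P|.$$

Since $2\gamma-1\ge3$, the induction is complete.

If $t\ge1/\varepsilon$, then (6) with $i=0$ suffices. For the finitely many smaller values of $t$, choose $i$ with $3^{-i}\le\varepsilon$. Let $s(\varepsilon)$ be the largest $s_i$ needed. ∎

*Proof of Lemma 7(b).* Here $r=3$ and $z^*_j-3\le2$ on $Q$. By (5), $\sum_{j\in T}(z^*_j-3)\le W(x)$. Hence $2|Q\setminus T|\ge W(z^*)-W(x)$. Substituting in (4) gives

$$3W(z^*)\le2\|x\|_1+W(x)=12n_5(x)+9n_4(x).\qquad∎$$

## Appendix V: Proof of Theorem 2

The vector $y^{(K)}=0$ is $K$-closed. If $y^{(t)}$ is $t$-closed, then $y^{(t-1)}$ is $(t-1)$-closed, since a completion with a further entry equal to $t$ would provide a swap. Thus every $y^{(t)}$ is $t$-closed.

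*Running time.* Every $r$-extension considered has entries at most $r+2$. If an $s$-swap exists, we can lower its increased entries until it raises $W_r$ by exactly one. It then changes at most $3s+1$ coordinates. So $m^{O(s)}$ safety tests find a swap or certify $s$-optimality. Each search makes at most $2m$ swaps, and levels $t>N$ are empty. By Lemma 6, the running time is polynomial for fixed $\varepsilon$.

*Step 2.* Put $\beta=\mathrm{OPT}-\sigma$ and $R_t=N-\sigma-\|y^{(t)}\|_1$. Let $z^*$ be the completion of $y^{(t)}$ given by Lemma 5. Outside $\operatorname{supp}y^{(t)}$, it has $\sigma$ entries equal to 1 and at most $\beta$ other nonzero entries. The latter sum to $R_t$. Hence $\beta\ge0$ and

$$R_t\le\min\{t,k\}\,\beta,\qquad W_r(z^*)\ge R_t-r\beta.\tag{8}$$

Also $W_{t-1}(z^*)\le\beta$. Lemma 7(a) therefore gives $R_t-R_{t-1}\ge2W_{t-1}(z^*)-2\varepsilon\beta$. With (8), this yields

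$$R_t+R_{t-1}\le2(t-1+\varepsilon)\beta\qquad(4\le t\le K).\tag{9}$$

*Step 3.* Initially $5n_5(x)=R_5-R_4$. By (9),

$$2n_4(x)=\tfrac12(R_4-R_3)\ge R_4-(3+\varepsilon)\beta.\tag{10}$$

A $1$-swap raises $W_3(x)$ by at least one and lowers $n_5(x)$ by at most one. So it increases $5n_5(x)+2n_4(x)=2W_3(x)+n_5(x)$. At the end of Step 3, we therefore have

$$5n_5(x)+2n_4(x)\ge R_5-(3+\varepsilon)\beta,\qquad 4n_5(x)+3n_4(x)\ge R_5-3\beta,$$

where the second inequality follows from Lemma 7(b) and (8). Adding twice the first inequality to the second gives

$$7W_3(x)\ge3R_5-(9+2\varepsilon)\beta.\tag{11}$$

*Step 4.* Let $\bar y=y^{(5)}+x$. By Lemma 6, the final load vector satisfies

$$3\,|\operatorname{supp}z\setminus\operatorname{supp}\bar y|\le N-\|\bar y\|_1+2n_1(z)+n_2(z)\le R_5-\|x\|_1+3\sigma+\beta.$$

Since $\|x\|_1-3|\operatorname{supp}x|=W_3(x)$, we obtain

$$|S|-\sigma\le\sum_{t=6}^{K}\frac{R_t-R_{t-1}}t+\frac{R_5+\beta-W_3(x)}3.\tag{12}$$

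As $\rho_k\ge1$, it suffices to bound the right side by $(\rho_k+\varepsilon)\beta$, and by $\rho_k\beta$ when $k\le3$.

*The cases $k\le5$.* The sum in (12) is empty.

- If $k\le3$, then (8) gives the bound $(k+1)\beta/3\le\rho_k\beta$.
- If $k=4$, then $R_5=R_4\le4\beta$. By (10), $W_3(x)\ge\frac12(R_4-(3+\varepsilon)\beta)$. The bound is $(\frac32+\frac\varepsilon6)\beta$.
- If $k=5$, then (11) gives the bound $(4R_5+(16+2\varepsilon)\beta)/21\le(\frac{12}7+\varepsilon)\beta$.

*The case $k\ge6$.* Substituting (11) in (12) gives

$$|S|-\sigma\le\frac{R_k}k+\sum_{t=6}^{k-1}\frac{R_t}{t(t+1)}+\frac{R_5}{42}+\frac{16+2\varepsilon}{21}\beta.$$

Pair $R_t$ with $R_{t+1}$ for each odd $t$ with $5\le t<k$. In each pair, apply (9) with the smaller of the two coefficients, and bound the remainder by (8). Leaving out the terms in $\varepsilon$, the contributions are at most the following multiples of $\beta$.

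| Terms | Contribution |
|---|---|
| $R_5,R_6$ when $k=6$ | $1+\frac4{42}$ |
| $R_5,R_6$ when $k\ge7$ | $\frac{10}{42}$ |
| $R_t,R_{t+1}$ for odd $t$ with $7\le t\le k-2$ | $\frac2{t+2}$ |
| $R_k$ for odd $k$ | $1$ |
| $R_{k-1},R_k$ for even $k\ge8$ | $1+\frac{k-2}{k(k-1)}$ |

Together with $\frac{16}{21}$, the applicable entries sum to $\rho_k$. The omitted terms total at most

$$2\varepsilon\beta\Big(\frac1{21}+\frac1{42}+\sum_{t\ge7}\frac1{t(t+1)}\Big)\le\varepsilon\beta.$$

Hence $|S|\le\sigma+(\rho_k+\varepsilon)\beta\le(\rho_k+\varepsilon)\mathrm{OPT}$. ∎
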